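\documentclass[12pt]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{principle}{Principle of linearized stability}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[A short proof of stability in a Cournot model]{A short proof of a stability criterion for Cournot duopoly models with tax evasion and time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Villafuerte-Segura, Alvarado-Santos and Itz\'a-Ortiz proved that an equilibrium of a Cournot duopoly with tax evasion is locally asymptotically stable for every time delay, provided that the firms are symmetric and that the second derivatives of each profit function satisfy two inequalities. We give a short proof, based on factoring one quadratic polynomial for each firm. It uses the same two inequalities but no symmetry, so the firms may have different costs, detection probabilities and adjustment speeds, and each may observe its rival with its own constant delay. An example with unequal firms is included.
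\end{abstract}

\maketitle

\section*{Introduction}

A basic question about dynamic Cournot models is whether an equilibrium remains stable when the firms act on outdated information. For models in which each firm chooses only its output, this is studied, for instance, in \cite{GMS,MSY}. In the model of Goerke and Runkel \cite{GR}, a firm also chooses how much revenue to report to the tax authority, so a duopoly has four state variables. A delayed version with specific demand, cost and fine functions was considered in \cite{BNO}. For general functions, Villafuerte-Segura, Alvarado-Santos and Itz\'a-Ortiz \cite[Theorem~2.6]{VAI} proved local asymptotic stability for every delay. They assume two inequalities on the second derivatives of the profits, (\ref{H1}) and (\ref{H2}) below. They also assume symmetry: the firms have the same detection probability, the same adjustment speeds, and the same first and second derivatives of cost at the equilibrium. Their later paper \cite{IVA} allows unequal linear costs for one choice of demand and fine, taking stability at zero delay as a hypothesis and checking some of the required signs numerically. The purpose of the present paper is to give a simpler proof of the theorem of \cite{VAI}. We keep the two inequalities, and the symmetry turns out to be unnecessary.

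The proof in \cite{VAI} has four stages. The equilibrium is shown to be symmetric, the Routh--Hurwitz conditions are verified for a quartic at zero delay, purely imaginary characteristic roots are excluded, and a theorem on the movement of roots carries stability to positive delays. We replace all four by one estimate, Lemma~\ref{gain}, which concerns a single firm. It says that, in an exponential mode which does not decay, the deviation of a firm's output is that of its rival times a factor of modulus less than one. The only result we quote is the principle of linearized stability, on which \cite{VAI} relies as well.

The two polynomials compared in Lemma~\ref{gain} appear in \cite[Proposition~1.5]{VAI}, and for symmetric firms they are compared on the imaginary axis in \cite[Proposition~2.5]{VAI}. Deducing stability from a bound of this kind is the classical small-gain argument \cite{Z}; see \cite{LA} for related diagonal dominance conditions in delay systems and \cite{KJA} for small-gain conditions in Cournot games. Our contribution is to notice that the two inequalities give the bound on the whole closed right half-plane at once, because the quadratic involved has real roots which are easy to locate. The location of these roots is the $2\times2$ case of Cauchy interlacing, and we check it directly.

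The paper has four sections. Section~\ref{model} describes the model, the hypotheses and the linearization. Section~\ref{main} contains the proof. Section~\ref{examples}, which the proof does not use, gives examples, and Section~\ref{conclusions} offers some concluding comments.

\section{The model}\label{model}

In this section we recall the model of \cite{VAI} and linearize it. Throughout, $i\in\{1,2\}$ denotes a firm and $j=3-i$ its rival. Firm $i$ produces the quantity $x_i\geq0$ and declares the revenue $z_i\geq 0$. Revenue is taxed at the rate $\sigma\in(0,1)$, and evasion by firm $i$ is detected with probability $q_i\in(0,1)$. Given an inverse demand function $p$, a cost function $C_i$ and a fine $F$, the expected profit of firm $i$ is
\begin{align*}
P_i(x_i,z_i,x_j)&=(1-q_i\sigma)\,x_i\,p(x_1+x_2)-C_i(x_i)\\
&\qquad-(1-q_i)\sigma z_i-q_iF\bigl(x_i\,p(x_1+x_2)-z_i\bigr).
\end{align*}

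Each firm moves its two variables in the direction of increasing profit, using a possibly outdated value of its rival's output:
\begin{equation}\label{system}
\begin{aligned}
x_i'(t)&=k_i\,\frac{\partial P_i}{\partial x_i}\bigl(x_i(t),z_i(t),x_j(t-\tau_i)\bigr),\\
z_i'(t)&=h_i\,\frac{\partial P_i}{\partial z_i}\bigl(x_i(t),z_i(t),x_j(t-\tau_i)\bigr).
\end{aligned}
\end{equation}
The speeds $k_i,h_i>0$ and the delays $\tau_i\geq0$ are constants. The system of \cite{VAI} is the case $\tau_1=0$, $\tau_2=\tau$, and there $h_i$ is written $k_{i+2}$.

Fix an equilibrium $(x_1^*,x_2^*,z_1^*,z_2^*)$, that is, a point at which $\partial P_i/\partial x_i=\partial P_i/\partial z_i=0$ for both firms. As in \cite{VAI}, the functions $p$, $C_i$ and $F$ are of class $C^2$, so the right-hand side of (\ref{system}) is of class $C^1$ near this point. We name the second derivatives at the equilibrium as follows:
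\[
a_i=-\frac{\partial^2P_i}{\partial x_i^2},\quad
b_i=-\frac{\partial^2P_i}{\partial x_i\partial z_i},\quad
d_i=-\frac{\partial^2P_i}{\partial z_i^2},\quad
u_i=\frac{\partial^2P_i}{\partial x_i\partial x_j},\quad
v_i=\frac{\partial^2P_i}{\partial z_i\partial x_j}.
\]
In this notation the standing hypotheses of \cite{VAI}, numbered (3) and (4) there, are
\begin{align}
a_id_i-b_i^2&>|u_id_i-b_iv_i|,\label{H1}\\
a_i&\geq|u_i|.\label{H2}
\end{align}

In the deviations $\xi_i=x_i-x_i^*$ and $\zeta_i=z_i-z_i^*$, the linearization of (\ref{system}) reads
\begin{equation}\label{linear}
\begin{aligned}
\xi_i'(t)&=k_i\bigl(-a_i\xi_i(t)-b_i\zeta_i(t)+u_i\xi_j(t-\tau_i)\bigr),\\
\zeta_i'(t)&=h_i\bigl(-b_i\xi_i(t)-d_i\zeta_i(t)+v_i\xi_j(t-\tau_i)\bigr).
\end{aligned}
\end{equation}
We pass from (\ref{linear}) back to (\ref{system}) by the following textbook result; see \cite[Chapter~VII]{DGVW}.

\begin{principle}
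Let $w^*\in\mathbb R^n$ be an equilibrium of
\[
w'(t)=f\bigl(w(t),w(t-\tau_1),w(t-\tau_2)\bigr),
\]
where $\tau_1,\tau_2\geq0$ are constants and $f$ is of class $C^1$ near $(w^*,w^*,w^*)$. Suppose that the linearization at $w^*$ has no characteristic root with $\re\lambda\geq0$, that is, no solution $e^{\lambda t}W$ with $\re\lambda\geq0$ and $0\neq W\in\mathbb C^n$. Then $w^*$ is locally exponentially stable, and in particular locally asymptotically stable.
\end{principle}

\section{Arbitrary marginal production costs}\label{main}

We now prove the stability theorem, with no assumption relating one firm to the other. To firm $i$ we attach the polynomials
\begin{align*}
D_i(\lambda)&=(\lambda+k_ia_i)(\lambda+h_id_i)-k_ih_ib_i^2,\\
g_i(\lambda)&=k_iu_i\lambda+k_ih_i(u_id_i-b_iv_i).
\end{align*}

\begin{lemma}\label{gain}
If firm $i$ satisfies (\ref{H1}) and (\ref{H2}), then $|g_i(\lambda)|<|D_i(\lambda)|$ whenever $\re\lambda\geq0$.
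\end{lemma}

\begin{proof}
We omit the index $i$. The real monic quadratic $D$ satisfies $D(-ka)=-khb^2\leq0$, so it has a real root $-r\leq-ka$. Thus $D(\lambda)=(\lambda+r)(\lambda+s)$ with $s$ real. By (\ref{H2}) and (\ref{H1}), respectively,
\[
|ku|\leq ka\leq r\qquad\text{and}\qquad |g(0)|<D(0)=rs.
\]
In particular $r>0$ and $s>0$. Since $g(\lambda)=ku\lambda+g(0)$, for $\re\lambda\geq0$ these bounds give
\[
|\re g(\lambda)|<r\re(\lambda+s)\qquad\text{and}\qquad|\im g(\lambda)|\leq r\,|\im(\lambda+s)|.
\]
Therefore $|g(\lambda)|<r\,|\lambda+s|\leq|\lambda+r|\,|\lambda+s|=|D(\lambda)|$.
\end{proof}

\begin{theorem}\label{theorem}
An equilibrium of (\ref{system}) at which (\ref{H1}) and (\ref{H2}) hold for $i=1,2$ is locally exponentially stable, and hence locally asymptotically stable, for every choice of speeds $k_i,h_i>0$ and constant delays $\tau_1,\tau_2\geq0$.
\end{theorem}

\begin{proof}
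Suppose that $\xi_i=X_ie^{\lambda t}$ and $\zeta_i=Z_ie^{\lambda t}$, for $i=1,2$, solve (\ref{linear}) with $\re\lambda\geq0$. Then
\begin{equation}\label{mode}
\begin{pmatrix}\lambda+k_ia_i&k_ib_i\\ h_ib_i&\lambda+h_id_i\end{pmatrix}
\begin{pmatrix}X_i\\ Z_i\end{pmatrix}
=e^{-\lambda\tau_i}X_j\begin{pmatrix}k_iu_i\\ h_iv_i\end{pmatrix}.
\end{equation}
The determinant of the matrix is $D_i(\lambda)$, which is nonzero by Lemma~\ref{gain}. Cramer's rule gives
\[
X_i=\theta_iX_j,\qquad\text{where}\qquad\theta_i=e^{-\lambda\tau_i}\,\frac{g_i(\lambda)}{D_i(\lambda)}.
\]
Since $|e^{-\lambda\tau_i}|\leq1$, the lemma shows that $|\theta_i|<1$. From $X_i=\theta_1\theta_2X_i$ we get $X_1=X_2=0$. The right-hand side of (\ref{mode}) then vanishes, and the matrix is invertible, so $Z_1=Z_2=0$ as well. The principle of linearized stability completes the proof.
\end{proof}

\begin{remark}
Theorem~2.6 of \cite{VAI} is the special case in which $\tau_1=0$, $q_1=q_2$, $k_1=k_2$, $h_1=h_2$, $C_1'(x_1^*)=C_2'(x_2^*)$ and $C_1''(x_1^*)=C_2''(x_2^*)$.
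\end{remark}

\section{Examples}\label{examples}

This section illustrates Theorem~\ref{theorem} with firms that need not be alike. We make the usual assumption $p'<0$, and all functions are evaluated at the equilibrium.

\subsection{Conditions on the demand, the costs and the fine}
Suppose that, for $i=1,2$,
\begin{equation}\label{primitive}
F''(x_i^*p-z_i^*)>0,\qquad C_i''\geq0,\qquad p'+x_i^*p''\leq0,\qquad p+2x_i^*p'\geq0.
\end{equation}
These are the conditions of \cite[Corollary~1.4]{VAI}, where they are shown to imply (\ref{H1}) and (\ref{H2}). For completeness we verify this. Put
\begin{gather*}
f_i=q_iF''(x_i^*p-z_i^*),\qquad m_i=p+x_i^*p',\qquad n_i=x_i^*p',\\
A_i=C_i''-(1-\sigma)(2p'+x_i^*p''),\qquad B_i=(1-\sigma)(p'+x_i^*p'').
\end{gather*}
Differentiating $P_i$ twice and using the equilibrium equation $q_iF'(x_i^*p-z_i^*)=(1-q_i)\sigma$, we find
\[
a_i=A_i+f_im_i^2,\quad b_i=-f_im_i,\quad d_i=f_i,\quad u_i=B_i-f_im_in_i,\quad v_i=f_in_i.
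\]
By (\ref{primitive}) we have $f_i>0$, $A_i-|B_i|=C_i''-(1-\sigma)p'>0$ and $m_i-|n_i|=p+2x_i^*p'\geq0$. Hence
\[
a_id_i-b_i^2=f_iA_i>f_i|B_i|=|u_id_i-b_iv_i|
\qquad\text{and}\qquad
|u_i|\leq|B_i|+f_im_i^2<a_i.
\]
By Theorem~\ref{theorem}, conditions (\ref{primitive}) therefore guarantee local exponential stability for all speeds and delays, with no symmetry assumption.

\subsection{Two unequal firms}
Take $p(y)=15-y$ for $0\leq y<15$, and $F(y)=2y^2$. Let $\sigma=0.1$, $q_1=0.5$, $q_2=0.2$, $C_1(x)=3.6x$ and $C_2(x)=4.5x$. The equilibrium equations reduce to
\[
15-2x_1-x_2=4,\qquad 15-x_1-2x_2=5,\qquad 4q_i(x_ip-z_i)=(1-q_i)\sigma.
\]
Their solution is $(x_1^*,x_2^*,z_1^*,z_2^*)=(4,\,3,\,31.975,\,23.9)$, at which the price is $8$. Here $F''=4$, $C_i''=0$ and $p'+x_i^*p''=-1$, while $p+2x_i^*p'$ equals $0$ for the first firm and $2$ for the second. So (\ref{primitive}) holds, and the equilibrium is locally exponentially stable for all speeds and delays. The theorem of \cite{VAI} does not cover this market, because both the marginal costs and the detection probabilities differ.

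\section{Conclusions}\label{conclusions}

The stability theorem of \cite{VAI} follows from a property of each firm taken separately, and the two hypotheses have a direct economic reading. Inequality (\ref{H2}) says that the local best response of a firm's output to its rival's output has slope at most one in absolute value when the declared revenue is held fixed. Inequality (\ref{H1}) says that this slope is less than one in absolute value when the declared revenue is optimized too. By Lemma~\ref{gain}, these two static conditions make the linearized firm attenuate every exponential mode that does not decay, whatever its adjustment speeds. A constant delay cannot amplify such a mode, so two firms of this kind cannot sustain one between them. This is why, under (\ref{H1}) and (\ref{H2}), local stability depends neither on the delays nor on any resemblance between the firms.

\end{document}
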